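# A Short Proof of the Equivalence of Usow's $L_1$ Algorithm and a Dual Simplex Algorithm

Claude

*Autonomous unpublished manuscript*

Abdelmalek's theorem identifies Usow's algorithm for discrete linear $L_1$ approximation with a dual simplex algorithm in bounded variables. A short proof is obtained from one identity for the norm of the residuals. For $n$ equations of rank $m$ in $m<n$ unknowns, with ties resolved alike in the two methods, each of Usow's exchanges consists of between $1$ and $n-m$ dual simplex pivots in one row. Neither the Haar condition nor nondegeneracy is needed for this.

If the pivot ratios are nonzero, as they are taken to be in the original proof, the two algorithms also stop at the same optimal solution. An example shows that this last conclusion can fail when zero ratios occur.

## 1. Introduction

Let $C$ be a real $n\times m$ matrix of rank $m<n$, with rows $c_1,\dots,c_n$, and let $f_1,\dots,f_n$ be real numbers. An $L_1$ solution of the equations $c_kA=f_k$ is a vector $A\in\mathbb R^m$ minimizing

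$$R(A)=\sum_{k=1}^n|r_k(A)|,\qquad r_k(A)=c_kA-f_k. \tag{1}$$

Best $L_1$ approximation of a function $f$ on points $x_1,\dots,x_n$ by combinations of $\phi_1,\dots,\phi_m$ is the case $c_k=(\phi_1(x_k),\dots,\phi_m(x_k))$, $f_k=f(x_k)$.

Usow [9] minimized (1) by a descent from vertex to vertex, and Wagner [10] wrote the problem as a linear program. Abdelmalek [1, Theorem 4] showed that Usow's descent is a dual simplex algorithm for Wagner's bounded-variable program, one step of the descent being one or more pivots. His proof passes through a chain of lemmas, the primal program, and an enlarged program with $m+n$ constraints.

The idea of merging several pivots into one minimization along a line is well known. Barrodale and Roberts [4] used it for the primal program and Abdelmalek [2] for the dual, and Armstrong and Godfrey [3] showed the primal and dual methods to be equivalent. In general linear programming it is called the long step rule; see Kostina [6] and Maros [7]. The identity used below is also familiar, being the usual expression for a duality gap. What is offered here is a shorter route to the theorem of [1]. All pivots in one row keep the vertex on one line, and the last tableau by itself proves that its vertex is lowest on that line.

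Sections 2 and 3 define the two algorithms. Section 4 gives the identity, and Section 5 proves the theorem. No result from [1] or from the theory of linear programming is assumed. Section 6 contains two examples, and Section 7 compares the proof with earlier arguments.

Two points left implicit in the statement of [1] are made explicit. First, ties must be resolved alike in the two methods. Second, the pivot ratios in [1, (32), (34)] are written as nonzero, and the proof of Lemma 7 there uses a decrease of the objective at every pivot. We prove the complete equivalence in that setting, and also determine what happens for arbitrary data.

## 2. Usow's Algorithm

A *reference* is an ordered list $I$ of $m$ indices whose rows $c_k$ are linearly independent. Its *vertex* is the point $A$ with $r_k(A)=0$ for $k\in I$. Fix a position $i$, and let $j$ be the $i$th member of $I$. The remaining members define a line through $A$,

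$$\ell=\{X\in\mathbb R^m : r_k(X)=0\ \text{ for } k\in I,\ k\ne j\}.$$

Usow's *iteration at position $i$* does nothing if $A$ minimizes $R$ on $\ell$. Otherwise it makes an *exchange*: it replaces $j$ by another index, so as to obtain a reference whose vertex minimizes $R$ on $\ell$. This is the rule [1, (11)], since varying the $i$th Lagrange coefficient there means moving along $\ell$. When several indices would serve, the rule leaves the choice open.

The positions are taken in the cyclic order $1,\dots,m,1,\dots$, until $m$ consecutive iterations make no exchange. This must happen, because each exchange lowers $R$ and there are finitely many references.

## 3. The Linear Programming Problem

The program [1, (16)] is

$$\max\ z=\sum_k f_k(b_k-1),\qquad \sum_k b_kc_k=\sum_k c_k,\qquad 0\le b_k\le2. \tag{2}$$

Put $s_k=1-b_k$. Then $z=-\sum_k s_kf_k$, the bounds become $|s_k|\le1$, and the equations become

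$$\sum_k s_kc_k=0. \tag{3}$$

A basis of (2) is a reference $I$. Its basis matrix $B$ has the columns $c_k^T$, $k\in I$, and its vertex satisfies $B^TA=f_B$, where $f_B=(f_k)_{k\in I}$. Thus the reduced cost $f_B^TB^{-1}c_k^T-f_k$ is just $r_k(A)$. We write $y_{ik}$ for the $i$th entry of $B^{-1}c_k^T$.

A dual feasible tableau, called simply a *tableau* below, is therefore a reference $I$ together with a solution $s$ of (3) such that

$$s_k=\pm1\quad\text{and}\quad s_kr_k(A)\ge0\qquad\text{for } k\notin I. \tag{4}$$

Any reference yields a tableau: choose the nonbasic $s_k$ to satisfy (4), and solve (3) for the others.

A *pivot in row $i$* is called for when the $i$th member $j$ of $I$ has $|s_j|>1$. It is performed as follows.

> The *candidates* are the indices $k\notin I$ with $s_js_ky_{ik}<0$. Choose a candidate $q$ with the least *ratio* $|r_q(A)/y_{iq}|$. Replace $j$ by $q$ in $I$, replace $s_j$ by its sign, keep the other nonbasic $s_k$, and solve (3) for the basic ones.

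The four choices of the signs of $s_j$ and $s_q$ give the four cases (3.1)–(3.4) of [1, Section 5].

A *run in row $i$* consists of pivoting in that row until its basic variable is within its bounds. The run is empty if this holds at the outset. The dual simplex algorithm of [1, Theorem 4] performs runs in the rows $1,\dots,m,1,\dots$, and stops when $|s_k|\le1$ for all $k$.

## 4. An Identity for the Norm

**Lemma 1.** *A tableau with vertex $A$ has $z=R(A)$, and for every $X\in\mathbb R^m$,*

$$R(X)-R(A)=\sum_k\bigl(|r_k(X)|-s_kr_k(X)\bigr). \tag{5}$$

*If $|s_j|\le1$, then $A$ minimizes $R$ on $\ell$. If $|s_k|\le1$ for all $k$, then $A$ is an $L_1$ solution.*

*Proof.* By (3), $\sum_k s_kr_k(X)=-\sum_k s_kf_k=z$ for every $X$. At $X=A$ the $k$th term is $|r_k(A)|$, by (4) if $k\notin I$ and because $r_k(A)=0$ if $k\in I$. Hence $z=R(A)$, and (5) follows.

A term of (5) is nonnegative if $|s_k|\le1$ or $r_k(X)=0$. This gives the last two assertions. ∎

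## 5. The Dual Simplex Algorithm

**Lemma 2.** *If $|s_j|>1$, the pivot in row $i$ can be performed and produces a tableau. It lowers $R$ if its ratio is positive, and leaves the vertex fixed if its ratio is zero.*

*Proof.* Let $D$ be a direction vector of $\ell$. The reference rows are independent, so $c_jD\ne0$, and we orient $D$ so that $s_jc_jD>0$. Put $p_k=s_kc_kD$. By (3) and (4),

$$\sum_kp_k=0,\qquad s_kr_k(A+tD)=|r_k(A)|+tp_k. \tag{6}$$

Expanding $c_k$ in the reference rows gives $c_kD=y_{ik}\,c_jD$. Hence the candidates are exactly the indices with $p_k<0$, and their ratios are $|c_jD|\,|r_k(A)|/|p_k|$. A candidate exists because $p_j>0$ and the $p_k$ sum to zero.

Let $q$ be the chosen candidate, and put $T=|r_q(A)|/|p_q|$. Since $c_qD\neq0$, the new list is a reference, and by (6) its vertex is $A+TD$. As $q$ has the least ratio, (6) also shows that $s_kr_k(A+tD)\ge0$ for all $k$ and $0\le t\le T$. So (4) holds after the pivot. For the same reason every term of (5) except the $j$th vanishes on this segment, leaving

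$$R(A+tD)-R(A)=-t\,(|s_j|-1)\,|c_jD|,\qquad 0\le t\le T. \tag{7}$$

Taking $t=T$ completes the proof. ∎

**Lemma 3.** *A run ends after at most $n-m$ pivots, at a vertex which minimizes $R$ on $\ell$.*

*Proof.* Only the $i$th member of the reference changes, so $\ell$ is the same throughout the run. By Lemma 1, if the run ends, it ends at a minimizer on $\ell$.

To count the pivots, keep the vector $D$ of Lemma 2 fixed. A pivot changes only $p_j$ and $p_q$, since every other index keeps its $s_k$ or has $c_kD=0$. It lowers $p_j$ to $|c_jD|>0$, and therefore raises $p_q$ above its old value $-|c_qD|$.

If the run continues, the new $s_q$ has $|s_q|>1$, so $|p_q|>|c_qD|$. This forces $p_q>0$. The same $D$ then serves for the next pivot, with one fewer negative $p_k$. Each pivot needs a negative $p_k$, and there were at most $n-m$ at the start. ∎

Call a run *idle* if it is nonempty but ends at the vertex where it began. By Lemma 2, all ratios in an idle run are zero. Such a run can therefore occur only at a *degenerate* vertex, that is, one where more than $m$ residuals vanish.

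**Theorem.** *Let $C$ have rank $m<n$.*

(a) *At any tableau, Usow's iteration at position $i$ makes an exchange if and only if the run in row $i$ moves the vertex. In that case the run has between $1$ and $n-m$ pivots, and its net effect on the reference is an exchange allowed by Usow's rule.*

(b) *Start both algorithms at the same reference, and resolve ties in Usow's rule as the runs resolve them. If the dual simplex algorithm passes over each row whose run would be idle, then the two methods have the same reference after each of Usow's iterations and the corresponding run, and $z=R(A)$ throughout.*

(c) *With the same start and treatment of ties, suppose that the dual simplex algorithm meets no idle run. This holds in particular if its pivot ratios are nonzero. Then the two algorithms, without modification, are completely equivalent: they agree as in* (b), *and they stop after finitely many steps at the same reference, whose vertex is an $L_1$ solution.*

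*Proof.* By Lemma 3, the run changes only the $i$th member of the reference and ends at a minimizer of $R$ on $\ell$. If $A$ is not a minimizer, the run is therefore nonempty and accomplishes an exchange. If $A$ is a minimizer, no pivot can lower $R$, so by Lemma 2 the vertex stays fixed. This proves (a).

Both methods take the positions in the same order, so (b) follows from (a) by induction, with $z=R(A)$ by Lemma 1.

In (c) nothing is passed over, so an iteration makes no exchange exactly when the corresponding run is empty. Hence Usow's algorithm stops exactly when $m$ consecutive runs are empty, that is, when all $|s_k|\le1$. This is the stopping rule of the dual simplex algorithm. Usow's algorithm is finite, each run is finite, and the last vertex is an $L_1$ solution by Lemma 1. ∎

Part (c), with the count of pivots in (a), is Theorem 4 of [1] in the setting of its original proof. Parts (a) and (b) hold at degenerate vertices as well.

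## 6. Numerical Examples

The first example is taken from [1, Section 6]. The rows of $C$ are $(1,1)$, $(1,-1)$, $(1,2)$, $(2,4)$, $(2,1)$, $(3,1)$, and $f=(3,\,1,\,7,\,11.1,\,6.9,\,7.2)$. Start from $I=(1,2)$ with $i=1$. Then $\ell$ is the line $a_1-a_2=1$, and we may take $D=(1,1)^T$. The run is as follows.

| $I$ | $A$ | $(p_1,\dots,p_6)$ | $s_j$ | $R(A)$ |
|---|---|---|---|---|
| $(1,2)$ | $(2,\ 1)$ | $(16,0,-3,-6,-3,-4)$ | $8$ | $8.2$ |
| $(6,2)$ | $(2.05,\ 1.05)$ | $(2,0,-3,-6,-3,10)$ | $2.5$ | $7.5$ |
| $(4,2)$ | $(151/60,\ 91/60)$ | $(2,0,-3,0,-3,4)$ | $0$ | $4.7$ |

The two pivots make up Usow's exchange of equation 1 for equation 4. The last tableau has $s_2=-1$, so its vertex is optimal.

The second example shows that the hypothesis of (c) cannot be dropped, even under the Haar condition. Fit $a_1+a_2x$ to the five points

$$(-5,-5),\quad(-4,0),\quad(0,0),\quad(4,0),\quad(5,5).$$

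Start from the reference given by $x=-4$ and $x=4$. Its vertex is the zero function, with $R=10$. Its two lines consist of the functions $t(x-4)$ and $t(x+4)$, and on either of them

$$R=|5-t|+12|t|+|5-9t|\ge10+2|t|.$$

So the algorithm of Section 2 stops at once. Yet the function $x$ has $R=8$, and by Lemma 1 the dual simplex algorithm cannot stop at the zero function. Thus Theorem 4 of [1] would be false if it were read as asserting a common end point for all data. The failure of the ordinary optimality test at degenerate vertices is known; see Fraser and Bennett [5].

## 7. Comments and Conclusion

When no vertex is degenerate, even the convention on ties can be removed. Every point reached by an exchange is a corner of the convex function $R$ on $\ell$. Usow's rule therefore leaves a choice only when the minimizers on $\ell$ form a segment, and the choice is between its two ends. Let $A$ be the end reached by the run. Near $A$ on $\ell$, (5) reduces to $|r_j(X)|-s_jr_j(X)$. This vanishes on one side of $A$, so $|s_j|=1$. If the pivot rule is applied once more, the construction in Lemma 2 gives a tableau with $T>0$ and, by (7), the same value of $R$. Its vertex is the other end. So the other choice costs one further pivot, on a basic variable lying exactly at its bound.

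In the proof above, identity (5) does the work of Lemmas 3–6 of [1], and the orientation of $D$ merges the four pivot cases. The Lagrange basis, the primal program, the enlarged program, and the general properties of the dual simplex method that [1] draws from Hadley [8] are not needed.

The usual argument for the long step rule orders the breakpoints of the objective along a line and adds up the changes of slope until the sign changes. To obtain the present theorem from it, one must further match those breakpoints and slopes with the successive ordinary pivots. Here no such matching is required, because minimality is read from the last tableau alone. In the setting of [1], even the count in Lemma 3 may be omitted, since each pivot lowers $R$ and a run must then end. The equivalence rests only on Lemmas 1 and 2 and on the fact that a run does not change $\ell$.
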